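# THE OPTIMAL ORDER OF CONVERGENCE FOR THE PARALLEL SOLUTION OF SYSTEMS OF NONLINEAR EQUATIONS WITH LIMITED COMMUNICATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Coleman and Li [8] analyzed the multi-secant method for a system

$$F(x)=0,\qquad F:R^n\to R^n, \tag{1}$$

on a message-passing computer. Each of $p$ nodes evaluates $F$ by itself, keeps about $n/p$ columns of an approximation to the Jacobian $J$, and passes $n$ numbers to a neighbor after every evaluation. They proved that the method converges locally and q-superlinearly. Their analysis does not say how much faster $p$ nodes can be than one, or how much of this traffic is needed.

In this note we answer both questions for the order of convergence. For systems with a Lipschitz Jacobian we find, asymptotically in $n$, the best order of any deterministic method, as a function of the number of nodes and of the amount of data that each node receives.

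The machine has nodes $P_0,\dots,P_{p-1}$. It may also have a *host*, which can compute and communicate but cannot evaluate $F$. Work proceeds in rounds $k=1,2,\dots$. In a round, each node evaluates $F$ exactly at one point, and then finitely many messages are exchanged. Everything that a node receives in a round is counted as one string of bits. The actions of a node are Borel functions of the values it has computed and the bits it has received. Arithmetic and storage are unrestricted, and so is the input to the host.

*Assumptions:* We use the local hypotheses of [8], normalized so that the starting point is $0$, the initial matrix is $I$, and the Lipschitz constant is $1$. Thus $\mathcal F(\epsilon,\delta)$ is the class of differentiable maps $F$ with a zero $x^*$ such that

$$\|x^*\|\le\epsilon,\qquad \|J(x^*)-I\|\le\delta,\qquad \|J(x)-J(y)\|\le\|x-y\|\quad\forall x,y .$$

*Notation:* Norms are 2-norms, $\lg=\log_2$, and $e_i$ is the $i$th coordinate vector. Let $d_k$ be the largest value of $\max\{0,-\lg\|x-x^*\|\}$ over the points $x$ evaluated in rounds $1:k$. This is the number of correct bits after round $k$.

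Some limit on the precision of messages is necessary, since one real number can encode a whole vector. We measure messages at the current working precision. A method has *bandwidth* $\beta$ and *order at least* $\rho$ if there are $\epsilon,\delta>0$ and $C_0$ such that, for every $F\in\mathcal F(\epsilon,\delta)$,

$$\text{no node receives more than }\ \beta d_k+C_0\ \text{ bits in round }k, \tag{2}$$

and $\liminf_k d_k^{1/k}\ge\rho$. Hence a vector sent to the accuracy of the current iterate uses bandwidth $n$. Let $\rho^*(n,p,\beta)$ be the supremum of the orders attainable with bandwidth $\beta$.

Put $q=\lfloor n/p\rfloor$ and let $\tau_q$ be the positive root of $\tau^{q+1}=\tau^q+1$. Then $\tau_0=2$, the sequence decreases, and $\tau_q-1\sim(\ln q)/q$ as $q\to\infty$. Our main result, Theorem 7, is that

$$\rho^*(n,p,\beta)-1=(1+o(1))\,\min\Big\{\frac{\beta+\ln n}{n},\ \tau_q-1\Big\} \tag{3}$$

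as $n\to\infty$, uniformly in $p\ge1$ and $\beta\ge0$.

The best order of a single node is $\tau_n$, so the best possible speedup is $\ln\rho^*/\ln\tau_n$. For $p=n^{o(1)}$, formula (3) becomes

$$\text{speedup}=(1+o(1))\min\{\,p,\ 1+\beta/\ln n\,\}. \tag{4}$$

In other words, each unit of speedup beyond the first costs $\ln n$ numbers per evaluation at the receiving node, and adding processors cannot lower this price.

The sharp constant in (3) is attained with a host. On the ring used in [8], with no host and with sending limited as well as receiving, we obtain at least $1/3-o(1)$ times the right side of (3). Moreover, the ring approaches $\tau_q$, the best order possible with unlimited communication, at bandwidth $2n(\tau_q-1)$. For $p=o(n)$ this is about $2p\ln(n/p)$ numbers per evaluation in place of $n$.

The method that does this is outlined in Figure 1.

> Set $z_1=\dots=z_{q+1}=0$;
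>
> **For** $k=1,2,\dots$
>
> &emsp;Each node evaluates $F$ at $z_k+\epsilon_kw$, for its assigned direction $w$;
>
> &emsp;If $k>q$, find the weights $\mu$ by (6), a few bits at a time, and form $z_{k+1}$ by (5);

FIG. 1. *Distributed secant algorithm*

Here $\epsilon_k=2^{-D\rho^k}$, where $D$ is a large constant and $\rho$ is the desired order. The directions are $w_0=-\mathbf 1=-(1,\dots,1)^T$ and $w_i=e_i$, $i=1:n$. The evaluations are listed by round, and within a round by node, and the directions are assigned cyclically along this list.

Since $(q+1)p\ge n+1$, the last $n+1$ evaluations at the end of round $k>q$ belong to rounds $k-q:k$, and they use every direction once. Let $x_i$ be the point that used $w_i$, let $t_i$ be the value of $\epsilon$ in its round, and put $f_i=F(x_i)/t_i$. We seek $\mu=(\mu_1,\dots,\mu_n)^T$ such that, with $\mu_0=1$, the sum $\sum_{i=0}^n\mu_if_i$ is nearly zero. We then set

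$$z_{k+1}=\sum_{i=0}^n\frac{\mu_i}{t_i}\,x_i\Big/\sum_{i=0}^n\frac{\mu_i}{t_i}. \tag{5}$$

Every node knows the points $x_i$, but $f_i$ never leaves the node that computed it. Define $S_j(\mu)=\sum\mu_i(f_i-w_i)$, the sum being over those $i$ that belong to node $j$. Let $\theta=2^{-b}$, with $b$ a large integer. Starting from $S_j^{(0)}=0$ and $\mu^{(0)}=\mathbf 1$, the nodes compute, for $l=1,2,\dots$,

$$S_j^{(l)}=S_j(\mu^{(l-1)})\ \text{ rounded to }\theta^lZ^n,\qquad \mu^{(l)}=\mathbf 1-\sum_jS_j^{(l)}. \tag{6}$$

Only the increments $S_j^{(l)}-S_j^{(l-1)}$, or sums of them, are transmitted.

**2. Local Convergence.** In this section we analyze the method of Figure 1 and a second method that needs less bandwidth.

The step (5) is the secant step of Wolfe [14]. Its serial form has order at least $\tau_n$ if the points stay in general position [11]; here the offsets $\epsilon_kw_i$ guarantee this. The second method refreshes finite-difference columns cyclically, an idea used by Polak [12] and, for parallel minimization, by Byrd, Schnabel and Shultz [6]. Sending increments on a shrinking grid goes back at least to Tsitsiklis and Luo [13], and (6) is a form of iterative refinement.

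*Notation:* In Sections 2 and 3, constants written as $C$ or $O(\cdot)$ may depend on $n$, $p$ and the other fixed parameters. They do not depend on $F$, on the iteration counters, or on the quantities $\theta,D,\kappa,a$, which we take small or large as needed. We write $J_*=J(x^*)$, so that

$$F(x)=J_*(x-x^*)+O(\|x-x^*\|^2). \tag{7}$$

LEMMA 1. *Suppose that $f_i=w_i+O(\theta^2)$ for $i=0:n$ and that $\theta$ is small. Then, for $l\ge1$,*

$$\mu^{(l)}=\mathbf 1+O(\theta),\qquad \sum_{i=0}^n\mu_i^{(l)}f_i=O(\theta^l),$$

*and any sum over nodes of the increments $S_j^{(l)}-S_j^{(l-1)}$ can be written with $n(b+O(1))$ bits.*

*Proof.* Let $S=\sum_jS_j$. Then $\sum_i\mu_if_i=\mu-\mathbf 1+S(\mu)$, and each $S_j$ is an affine map with coefficients $O(\theta^2)$. Hence $\mu\mapsto\mathbf 1-S(\mu)$ has a fixed point $\mu^*=\mathbf 1+O(\theta^2)$, at which $\sum_i\mu_i^*f_i=0$. By (6),

$$\|\mu^{(l)}-\mu^*\|\le C\theta^2\|\mu^{(l-1)}-\mu^*\|+C\theta^l .$$

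By induction $\mu^{(l)}-\mu^*=O(\theta^l)$, which gives the two estimates.

It also follows that $S_j^{(l)}-S_j(\mu^*)=O(\theta^l)$ for all $l\ge0$. An increment, or a sum of increments, therefore lies in $\theta^lZ^n$ and has size $O(\theta^{l-1})$. So it is $\theta^l$ times a vector of integers of size $O(2^b)$. ∎

THEOREM 2. *Let $1<\rho<\tau_q$. The method of Figure 1 has order at least $\rho$ and bandwidth $\beta$, for suitable $b$ and $D$, in each of the following cases:*

*(a) there is a host and $\beta>n(\rho-1)$;*

*(b) the nodes form a one-directional ring with no host, and $\beta>2n(\rho-1)$.*

*In both cases the bound (2) also holds for the bits that a node sends. If $p=1$, no messages are needed.*

*Proof.* Choose $D$ so large that $\epsilon_1\le\theta^2$, and take $\delta=\theta^2$ and $\epsilon=\theta^2\epsilon_{q+1}$. In round $k>q$ we perform

$$\nu_k=\lceil (\rho-1)D\rho^k/b\rceil+3$$

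steps of (6), so that $\theta^{\nu_k}\le\theta^3\epsilon_{k+1}/\epsilon_k$. We claim that

$$\|z_k-x^*\|\le\theta^2\epsilon_k\quad\text{for all }k. \tag{8}$$

This holds for $k\le q+1$. Suppose that it holds up to some $k>q$. By (7), $f_i=w_i+O(\theta^2)$, so Lemma 1 applies and the weights lie in $[1/2,2]$. At least one $t_i$ equals $\epsilon_k$, so the denominator in (5) is at least $1/(2\epsilon_k)$.

Also $J_*(x_i-x^*)=t_if_i+O(t_i^2)$ and $t_i\le\epsilon_{k-q}$. Multiplying (5) by $J_*$ therefore gives

$$\|z_{k+1}-x^*\|\le C\epsilon_k\Big(\Big\|\sum_i\mu_if_i\Big\|+\epsilon_{k-q}\Big)\le C'\theta^3\epsilon_{k+1}+C\epsilon_k\epsilon_{k-q}. \tag{9}$$

Now

$$\lg\frac{\epsilon_{k+1}}{\epsilon_k\epsilon_{k-q}}=D\rho^{k-q}(1+\rho^q-\rho^{q+1}),$$

and the last factor is positive because $\rho<\tau_q$. If $\theta$ is small and $D$ is then taken large, each term on the right of (9) is at most $\theta^2\epsilon_{k+1}/2$. This proves (8). Hence $d_k\ge D\rho^k-O(1)$, and the order is at least $\rho$.

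In case (a), at each step of (6) a node sends its increment to the host and receives the total. By Lemma 1 it sends and receives in round $k$ at most

$$\nu_k\,n(b+O(1))\le n(\rho-1)(1+O(1/b))\,d_k+O(b)$$

bits, which satisfies (2) when $b$ is large. In case (b), one lap of the ring accumulates the total and a second lap distributes it. This at most doubles the count. ∎

In the method just described, a node is told all $n$ coordinates of each step. The next method lets node $j$ find a block $I(j)$ of the coordinates from its own function values. The other coordinates must then reach it one cycle early. This saving produces the term $\ln n$ in (3).

THEOREM 3. *Let $m$ and $L$ be integers with $n/p\le m\le n$ and $L\ge2$, and put $N=\lceil m/(L-1)\rceil$. Suppose that $R>1$ satisfies*

$$(R^2-1)R^N<1,\qquad (n-m)R(R-1)\le\beta L. \tag{10}$$

*Then there is a method, using a host, with bandwidth $\beta$ and order at least $R^{1/L}$.*

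*Proof.* Choose index sets $I(0),\dots,I(p-1)$, each of size $m$, that cover $\{1,\dots,n\}$. Put $\eta_h=2^{-DR^h}$ for all integers $h$, and take $\delta=\eta_0$ and $\epsilon=\eta_1$. Node $j$ holds a point $y^j$, initially $0$. It also holds the columns $I(j)$ of an approximate Jacobian, initially those of the identity. The host is sent all function values, so it can reproduce these data.

The rounds are grouped into cycles $h=0,1,\dots$ of length $L$. We shall maintain, at the start of cycle $h$, the bounds

$$\|(y^j-x^*)_{I(j)}\|\le\eta_h,\qquad |y^j_i-x^*_i|\le\eta_{h+1}\quad(i\notin I(j)). \tag{11}$$

They hold for $h=0$.

In the first round of cycle $h$, node $j$ evaluates $F(y^j)$. In the other rounds it evaluates $F(y^j+\eta_he_i)$ for the next $L-1$ indices $i\in I(j)$, taken cyclically. The resulting difference quotients replace the corresponding columns at the end of the cycle. By (11), they differ from the columns of $J_*$ by $O(\eta_h)$.

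Every column is renewed within any $N$ consecutive cycles. So all columns in use during cycle $h$ have error $O(\eta_{h-N})$. This is true for $h<N$ as well, because $\delta=\eta_0\le\eta_{h-N}$. By the first condition in (10),

$$\frac{\eta_h\eta_{h-N}}{\eta_{h+2}}=2^{-DR^{h-N}(1-(R^2-1)R^N)}\to0\quad\text{as }D\to\infty, \tag{12}$$

uniformly in $h\ge0$.

Let $B_j$ be the square block, with rows and columns in $I(j)$, of the columns used by node $j$ during the cycle. At the end of the cycle the node subtracts $B_j^{-1}F(y^j)_{I(j)}$ from $y^j_{I(j)}$. The off-diagonal entries of $J_*$ are at most $\delta$ in size. So by (7) and (11) the new error in this block is

$$O(\eta_h\eta_{h-N}+\delta\eta_{h+1}),$$

which is at most $\eta_{h+1}$ for large $D$.

After the first round of the cycle, the host assembles a full matrix $B$ from the columns in use and computes $u=y^0-B^{-1}F(y^0)$. By (7) and (12), for large $D$,

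$$\|u-x^*\|=O(\eta_h\eta_{h-N})\le\eta_{h+2}/2.$$

For each $i\notin I(j)$ the host sends node $j$ the integer nearest to $(u_i-y_i^j)/\eta_{h+2}$. At the end of the cycle the node adds $\eta_{h+2}$ times this integer to $y_i^j$. The new error in that coordinate is at most $\eta_{h+2}$, so (11) holds for $h+1$.

The integers have size $O(\eta_{h+1}/\eta_{h+2})$. Together they take $(n-m)R(R-1)DR^h+O(1)$ bits, which the host spreads evenly over the $L$ rounds. Throughout the cycle $d_k\ge DR^h-O(1)$. This gives the stated order, and the second condition in (10) gives (2). ∎

**3. Bounds on the Order of Any Method.** In this section we prove that neither term of the minimum in (3) can be improved.

Earlier bounds on the order count evaluations only. Brent, Winograd and Wolfe [5] treated one equation. Recent work settles the Kung–Traub conjecture [9] and bounds the order of methods without memory for systems [7]. Brent [4] compared the efficiencies of particular derivative-free methods for systems.

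Bounds on the number of bits exchanged are known in distributed optimization [1, 13]. There each node holds a different part of the objective function, so communication cannot be avoided. That reasoning does not apply here, because every node has all of $F$ and could solve (1) alone. We know of no earlier bound on the order in terms of communication.

We begin with the bound that ignores communication. It adapts the perturbation argument of [5]. Throughout, $\psi$ is a fixed smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

THEOREM 4. *For all $n$, $p$ and $\beta$, we have $\rho^*(n,p,\beta)\le\tau_q$.*

*Proof.* Fix a method and $\epsilon,\delta>0$. For a small $\kappa>0$, put $r_k=\kappa$ when $k\le0$, and

$$r_{k+1}=\kappa2^{-k}r_kr_{k-q}\quad(k\ge0).$$

The numbers $\lg(1/r_k)+k+q+1+\lg(1/\kappa)$ satisfy the recurrence $A_{k+1}=A_k+A_{k-q}$. Hence $\limsup_k(\lg(1/r_k))^{1/k}\le\tau_q$.

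We construct maps $F_k$ with zeros $c_k$, starting from $F_0(x)=x$ and $c_0=0$. For $k\ge1$ we require:

- $F_k$ agrees with the values returned in rounds $1:k$;
- $\|c_k-c_{k-1}\|\le8(p+1)r_k$;
- $c_k$ is at distance at least $4r_k$ from the points of round $k$, and from a hyperplane $H_k$ that contains the points of rounds $k-q+1:k$.

Such a hyperplane exists since $qp\le n$. Let $H_0$ be any hyperplane at distance $4r_0$ from $c_0$. For small $\kappa$, the second requirement keeps every $c_k$ with $k\ge i$ at distance at least $3r_i$ from the points of round $i$.

Given $F_k$, put $r=r_{k-q}$ and $\chi(x)=\psi(\|x-c_k\|/r)$. Then $\chi$ vanishes at the points of rounds $1:k-q$. If $H_k$ is farther than $2r$ from $c_k$, let $\phi=r^2\chi$. Otherwise let $\phi(x)$ be $r\chi(x)$ times the signed distance from $x$ to $H_k$. In both cases:

- $\phi$ vanishes at all points evaluated so far;
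- $\phi$ and its first two derivatives are $O(1)$;
- $|\phi|\ge rr_k$ within distance $r_k$ of $c_k$.

The points of round $k+1$ are determined by the values already returned. Choose $H_{k+1}$, and consider the line through $c_k$ normal to it. The hyperplane and the $p$ new points each exclude an interval of length at most $8r_{k+1}$ on this line. Hence a point $c_{k+1}$ with the required properties exists. Define

$$F_{k+1}(x)=F_k(x)-\frac{\phi(x)}{\phi(c_{k+1})}\,F_k(c_{k+1}),$$

and answer round $k+1$ with $F_{k+1}$.

As long as the Jacobian of $F_k$ has norm at most $2$, the vector multiplying $\phi(x)$ has norm $O(r_{k+1}/(rr_k))=O(\kappa2^{-k})$. For small $\kappa$ this preserves the bound on the Jacobian. It also shows that the $F_k$ converge, together with two derivatives, to a map $F\in\mathcal F(\epsilon,\delta)$ with zero $x^*=\lim c_k$. On this map $d_k\le\lg(1/r_k)$ for all $k$. ∎

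To bound the order in terms of $\beta$ we take the view of a single node. If the bits it receives are fixed, the node becomes a serial algorithm, which is very unlikely to find an accurate point of a random system. We compare this probability with the number of possible bit strings.

The next lemma supplies the probability. Its use of rotational invariance is standard in lower bounds for matrix-vector products; see [3].

LEMMA 5. *Let $G$ be uniformly distributed in a fixed ball about $0$ in $R^{n\times(n+1)}$. Let $Y=M+rG$, where the matrix $M$ and $r>0$ are fixed. Let $1\le m<n$, and suppose that each of $v_1,\dots,v_m\in R^{n+1}$ is a Borel function of the products of $G$ with the preceding ones. Then the probability that*

$$\|Y\|\le3\quad\text{and}\quad\|Yv\|\le\eta\|v\|\ \text{ for some nonzero }v\in\mathrm{span}\{v_1,\dots,v_m\}$$

*is at most $C(\eta r^{-m})^{n-m}$, where $C$ does not depend on $M$, $r$, $\eta$ or the rule for choosing the $v_i$.*

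*Proof.* The density of $G$ is at most a constant times the standard Gaussian density, so we may assume that $G$ is Gaussian. Orthonormalize the $v_i$ as they are chosen, inserting a new direction whenever one is dependent. This gives orthonormal vectors $u_1,\dots,u_m$ whose span contains the $v_i$, with $u_i$ determined by $Gu_1,\dots,Gu_{i-1}$. Conditionally on these products, $Yu_i$ is Gaussian with covariance $r^2I$.

Let $h_i$ be the distance from $Yu_i$ to the span of $Yu_1,\dots,Yu_{i-1}$. This span has codimension at least $n-m+1$, and $\|y\|^{-(n-m)}$ is locally integrable in $R^{n-m+1}$. So the conditional expectation of $h_i^{-(n-m)}$ is at most $Cr^{-(n-m)}$, whatever the conditional mean of $Yu_i$. Therefore

$$E\,(h_1\cdots h_m)^{-(n-m)}\le C^mr^{-m(n-m)}.$$

The product $h_1\cdots h_m$ equals the product of the singular values of $Y[u_1,\dots,u_m]$. On the stated event it is at most $3^{m-1}\eta$. Markov's inequality completes the proof. ∎

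THEOREM 6. *Let $\lambda>1$ and $K\ge2$. Let $\ell$ and $L$ be positive integers with $m=(\ell+1)L<n$. Suppose that*

$$\Gamma=(n-m)\big(1-(m+1)\lambda^{-\ell L}\big)-\frac{\beta}{\lambda-1}-\frac{2n}{K}>0. \tag{13}$$

*Then $\rho^*(n,p,\beta)\le\lambda K^{1/L}$ for every $p$.*

*Proof.* Fix a method that satisfies (2) on $\mathcal F(\epsilon,\delta)$. Call rounds $(s-1)L+1:sL$ *stage* $s$. For a large constant $a$, define

$$a_0=a,\qquad a_k=a\lambda^{k+\ell L}K^{\lceil k/L\rceil}\quad(k\ge1),\qquad r_s=\tfrac14\,2^{-a_{(s-1)L}}.$$

We construct a random $F\in\mathcal F(\epsilon,\delta)$ for which, with positive probability, $d_k\le a_k$ for all $k$. This will prove the theorem.

*The system.* Let $G_1,G_2,\dots$ be independent and uniformly distributed in a small ball in $R^{n\times(n+1)}$. Start from $F_0(x)=x$. Given $F_{s-1}$ with zero $c_{s-1}$, let $z_s$ be $c_{s-1}$ rounded to the grid of mesh $r_s/(2\sqrt n)$. Put

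$$F_s(x)=F_{s-1}(x)+r_s^2\,\psi\Big(\frac{\|x-z_s\|}{r_s}\Big)G_s\,v_s(x),\qquad v_s(x)=\begin{pmatrix}(x-z_s)/r_s\\1\end{pmatrix}. \tag{14}$$

The term added in (14) is $O(r_s^2)$ and its first derivative is $O(r_s)$. We fix the ball containing the $G_s$ so that its second derivative has norm at most $1$. The term is affine on the ball $\mathcal B_s$ with center $z_s$ and radius $r_s$, and it vanishes outside the concentric ball of radius $2r_s$.

For large $a$, the Jacobian of every $F_s$ is within $O(r_1)$ of $I$ everywhere. So $F_s$ has a unique zero $c_s$, and $\|c_s-c_{s-1}\|=O(r_s^2)$. Since $\|z_s-c_{s-1}\|\le r_s/4$, the term added at step $s+1$ is supported inside $\mathcal B_s$. Hence at any point at most one term has a nonzero second derivative.

It follows that $F=\lim F_s$ belongs to $\mathcal F(\epsilon,\delta)$ when $a$ is large. Its zero satisfies

$$\|x^*-c_s\|=O(r_{s+1}^2),\qquad\|x^*-z_s\|\le r_s/2 .$$

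In particular,

$$F(x)=F_{s-1}(x)\quad\text{whenever}\quad\|x-x^*\|\ge2^{-a_{(s-1)L}}=4r_s. \tag{15}$$

*The first accurate point.* Let $\mathcal E_{k,j}$ be the event that $d_i\le a_i$ for all $i<k$, while in round $k$ node $j$ evaluates a point $x$ with $\|x-x^*\|<2^{-a_k}$. Let round $k$ lie in stage $s$, and put $t=\max\{1,s-\ell\}$. The definition of $a_k$ gives

$$a_{(s-1)L}\le a_k/K,\qquad a_{(t-1)L}\le\lambda^{-\ell L}a_k. \tag{16}$$

Suppose that $\mathcal E_{k,j}$ occurs. By (15), the values returned in rounds $1:(t-1)L$ are values of $F_{t-1}$, and all values returned before round $k$ are values of $F_s$. Moreover $x\in\mathcal B_s$, and

$$\|F_s(x)\|\le2\|x-c_s\|\le4\cdot2^{-a_k}.$$

On $\mathcal B_s$ all the cutoffs in $F_s$ equal $1$, so there

$$F_s(y)/r_t=(M+r_tG_t)\,v_t(y). \tag{17}$$

The matrix $M$ is determined by the centers $z_1,\dots,z_s$ and the matrices $G_i$ with $i\ne t$. If $A$ is the Jacobian of $F_s$ on $\mathcal B_s$, then

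$$M+r_tG_t=A\,[\,I,\ (z_t-c_s)/r_t\,],$$

which has norm at most $3$.

*Counting.* Condition on all $G_i$ with $i\neq t$. This fixes $F_{t-1}$ and $z_1,\dots,z_t$. By a *record* we mean a list of the centers $z_{t+1},\dots,z_s$ and of the strings received by node $j$ in rounds $1:k-1$.

Each center $z_i$ lies in the unit ball, so it has at most $(C/r_i)^n$ possible values. By (16), and since $K\ge2$,

$$\sum_{i\le s}a_{(i-1)L}\le2a_k/K.$$

On $\mathcal E_{k,j}$, the string received in round $i<k$ has length at most $\beta a_i+C_0$. Also $\sum_{i<k}a_i\le a_k/(\lambda-1)$. Therefore the record belongs to a fixed set whose size is at most $2$ raised to the power

$$\Big(\frac{\beta}{\lambda-1}+\frac{2n}{K}\Big)a_k+O(k). \tag{18}$$

Fix one record in this set. Run node $j$ by itself, giving it the recorded strings. Answer its evaluations in rounds $1:(t-1)L$ by $F_{t-1}$. Answer the later ones by formula (14) for $F_s$, using the recorded centers. This simulation is defined for every $G_t$.

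The simulated node chooses at most $m$ points $y$ in rounds $(t-1)L+1:k$, and it learns about $G_t$ only through the products $G_tv_t(y)$. For the fixed record, the matrix $M$ in (17) does not depend on $G_t$.

If $\mathcal E_{k,j}$ occurs with this record, the simulation agrees with the actual run of node $j$ up to the choice of $x$. Since $\|v_t(x)\|\ge1$, the event of Lemma 5 then occurs with $r=r_t$ and $\eta=4\cdot2^{-a_k}/r_t$. By Lemma 5 and (16), the probability of this is at most

$$C\big(2^{-a_k}r_t^{-(m+1)}\big)^{n-m}\le C'\,2^{-(n-m)(1-(m+1)\lambda^{-\ell L})a_k}. \tag{19}$$

Combining (18) and (19), we obtain

$$\Pr(\mathcal E_{k,j})\le2^{-\Gamma a_k+O(k)}.$$

Since $\Gamma>0$ and $a_k\ge a\lambda^k$, the sum over all $k$ and $j$ is less than $1$ when $a$ is large. If none of these events occurs, then $d_k\le a_k$ for all $k$. ∎

**4. The Optimal Order.** In this section we combine the preceding results. All terms $o(1)$ refer to $n\to\infty$ and are uniform in $p$ and $\beta$.

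THEOREM 7. *Let $q=\lfloor n/p\rfloor$ and $E=\min\{\beta+\ln n,\ n(\tau_q-1)\}$. For deterministic methods, under the assumptions of Section 1:*

*(a) $n\,(\rho^*(n,p,\beta)-1)=(1+o(1))E$.*

*(b) For every $n$, we have $\rho^*(n,p,\beta)=\tau_q$ if $\beta\ge n(\tau_q-1)$ or if $p=1$.*

*(c) On a one-directional ring with no host, and with (2) imposed on sending as well as receiving, the supremum $\rho_{\rm ring}$ of the attainable orders satisfies*

$$(1/3-o(1))E\le n(\rho_{\rm ring}-1)\le(1+o(1))E.$$

*For every $n$ it equals $\tau_q$ if $\beta\ge2n(\tau_q-1)$.*

*Proof.* Part (b) and the last statement of (c) follow from Theorems 2 and 4. Now fix $\zeta\in(0,1/4)$.

*Upper bound in (a).* By Theorem 4 it suffices to bound $n(\rho^*-1)$ by $(1+o(1))(\beta+\ln n)$. We may assume that $\beta+\ln n\le n$, since $\tau_q\le2$. In Theorem 6 take $\lambda=1+u$ and

$$u=(1+4\zeta)\frac{\beta+\ln n}{n},\qquad K=\ln n,\qquad L=\Big\lceil\frac{\zeta\ln n}{\ln\lambda}\Big\rceil,\qquad \ell=\lceil1/\zeta\rceil+1 .$$

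Then $\lambda^{\ell L}\ge n^{1+\zeta}$ and

$$m\le(1+3\zeta)\frac{\ln n}{\ln\lambda}+\frac1\zeta+3 .$$

Since $u/\ln\lambda\le1+u/2$, we have $mu\le(1+3\zeta)\ln n+o(nu)$. Hence

$$(n-m)u\ge\beta+\zeta(\beta+\ln n)-o(nu).$$

In particular $m<n$ for large $n$. The quantities $(n-m)u(m+1)\lambda^{-\ell L}$ and $2nu/K$ are both $o(nu)$. So $u\Gamma>0$ for large $n$, which is (13).

Finally $K^{1/L}=\lambda^{o(1)}$ and $\lambda\le3$. Theorem 6 therefore gives $\rho^*-1\le(1+o(1))u$.

*Lower bound in (a).* Theorem 2(a) gives

$$n(\rho^*-1)\ge\min\{\beta,\ n(\tau_q-1)\}\ge E-\ln n,$$

which suffices if $E\ge\ln^2n$. Suppose then that $E<\ln^2n$, and put

$$m=\Big\lceil\max\Big\{\frac np,\ \min\Big\{n,\frac{n\ln n}{E}\Big\}\Big\}\Big\rceil .$$

We have $E\le(1+o(1))\,p\ln n$. This is immediate if $p\ge\ln n$, and otherwise it follows from $\tau_q-1\sim(\ln q)/q$. Consequently

$$\frac{n}{\ln n}\le m\le(1+o(1))\frac{n\ln n}{E},\qquad \frac{(n-m)\ln n}{m}\le\beta. \tag{20}$$

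The last inequality is trivial if $m=n$. If $m<n$, then $m\ge n\ln n/E$, so its left side is at most $E-\ln n\le\beta$.

In Theorem 3 take $L=\lceil\ln n\rceil+1$ and $R=\exp((1-\zeta)L\ln n/m)$. Then $R-1=O(\ln^3n/n)$ and $R^N=n^{1-\zeta+o(1)}$, which gives the first condition in (10) for large $n$. Also

$$\frac{(n-m)R(R-1)}{L}=(1-\zeta+o(1))\frac{(n-m)\ln n}{m},$$

so the second condition follows from (20). Therefore

$$n(\rho^*-1)\ge(1-\zeta)\frac{n\ln n}{m}\ge(1-\zeta-o(1))E.$$

Since $\zeta$ is arbitrary, (a) is proved.

*Part (c).* The upper bound is contained in (a). One node working alone approaches the order $\tau_n$, and $n(\tau_n-1)\sim\ln n$. By Theorem 2(b), the whole ring approaches $\min\{\tau_q,\ 1+\beta/(2n)\}$. It remains to observe that $\max\{\beta/2,\ln n\}\ge(\beta+\ln n)/3$. ∎

Formula (4) follows from (a) and (b), since $n(\tau_q-1)\sim p\ln n$ when $p=n^{o(1)}$.

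*Note:* The unrestricted input to the host is used only in Theorem 3. If $\beta/\ln n$ tends to $0$ or to $\infty$, then Theorem 2(a), or one node alone, attains (3) with sending limited as well. We have not determined the sharp constant for the ring.

The model charges for bits and not for the number of messages. The method of Figure 1 makes a number of exchanges per round proportional to the number of bits gained. As in [2, 10] and other local analyses of secant methods, the radii $\epsilon$ and $\delta$ are only shown to be positive; here they depend on $n$, $p$, $\beta$ and the order sought.
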